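# Online learning with several sample-path constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner maximizes its average reward against an arbitrary opponent while keeping the average of a vector penalty in a convex set. Mannor, Tsitsiklis and Yu (2009) showed that the convex hull of the reward-in-hindsight is attainable, proved that under one constraint nothing higher is, and left open the case of several constraints. We settle this question. The convex hull is the highest attainable target in every game if and only if the constraint set is an affine subspace or a half-space of one. For every other set, and every constant factor, there is a game in which no attainable target comes within that factor of all the others.

For $d$ budget constraints we give sharp quantitative answers. The convex hull can lose a factor of $d$, and no more. The best factor within which one strategy can match all attainable targets is $(1+o(1))\ln d$, and an efficient algorithm achieves $O(\log d)$.

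## 1 Introduction

No-regret learning is the standard model of repeated decisions in an arbitrary environment. Its basic theorem says that a learner can earn, on average, as much as if it had known the empirical distribution of the environment's actions in advance. Many applications also restrict the long-run averages of other quantities, such as spending, energy use or false alarms. Under such *sample-path constraints* the basic theorem fails, and one must ask what replaces it.

Mannor, Tsitsiklis and Yu [15] gave the first answer. The constrained reward-in-hindsight is not attainable in general, but its convex hull is. For a single inequality constraint they proved that no attainable target exceeds the hull at any point. They left open whether this remains true for two or more constraints.

We show that it does not, and we identify exactly the constraint sets for which it does. The reason is that a learner can store slack. With one constraint, the environment can present first the situations in which slack is most valuable, so storing it never helps. With several constraints the shadow prices are vectors, and they may admit no decreasing order.

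Our main tool is an exact characterization of attainability by inequalities for random price processes. For budget constraints these processes are nonnegative supermartingales. A new maximal inequality, in which the path may be reordered, then shows that one strategy comes within a factor $(1+o(1))\ln d$ of every attainable target. This factor is optimal, whereas the corresponding factor for the convex hull is $d$.

Finally, we give an efficient algorithm with factor $O(\log d)$. It solves three linear programs per round, and its factor does not depend on the budgets, the range of rewards or the number of actions.

## 2 Preliminaries and main results

### 2.1 Sample-path constraints

A *game* has finite action sets $A$ for the learner and $B$ for Nature, a reward $r:A\times B\to\mathbb R_+$, a penalty $c:A\times B\to\mathbb R^d$, and a closed convex set $S\subseteq\mathbb R^d$. We extend $r$ and $c$ bilinearly to mixed actions $p\in\Delta(A)$ and $q\in\Delta(B)$. As in [15], we assume that for every $q$ some $p$ has $c(p,q)\in S$.

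The learner knows the game. In round $t$ the players simultaneously choose $a_t$ and $b_t$, using the past actions and private randomness. Let $\hat r_t$, $\hat c_t$ and $\hat q_t$ be the average reward, the average penalty and the empirical distribution of Nature's actions after $t$ rounds.

**Targets.** A *target* is a continuous function $f:\Delta(B)\to\mathbb R$. It is *attainable* if some strategy ensures, almost surely against every strategy of Nature,
$$\liminf_{t\to\infty}\big(\hat r_t-f(\hat q_t)\big)\ge0,\qquad \operatorname{dist}(\hat c_t,S)\to0 .$$

**Benchmark.** The reward-in-hindsight is
$$r^*(q)=\max\{r(p,q):c(p,q)\in S\}.$$
Its convex hull $r^c$ is the largest lower semicontinuous convex function below $r^*$. The epigraph of a target $f$ is closed. Hence $f\le r^c$ whenever, for all finite sequences,
$$f\Big(\frac1n\sum_{t=1}^n q_t\Big)\le\frac1n\sum_{t=1}^n r^*(q_t).\tag{1}$$

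### 2.2 Knapsack games

In a *knapsack game*, $c\ge0$ is the consumption of $d$ resources, $S=\{x:x\le\mathbf 1\}$, and some *null action* consumes nothing. Each budget is thus normalized to one unit per round, and the entries of $c$ may be arbitrarily large.

Let $\alpha_d$ be the infimum of all $\alpha$ with the following property: every knapsack game with $d$ resources has an attainable target $f$ such that $f\ge g/\alpha$ for every attainable target $g$. The theorem of [15] gives $\alpha_1=1$.

### 2.3 Summary of results

Theorem 1 characterizes the attainable targets of every game. Theorem 2 answers the question of [15]: $r^c$ is the highest attainable target in all games with constraint set $S$ exactly when $S$ is an affine subspace or a half-space of one. In particular, the property fails for two inequalities, and even for a two-sided bound on one scalar.

In knapsack games, every attainable target satisfies
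$$f\le d\,r^c,$$
and the factor $d$ is optimal (Theorem 3). A highest attainable target need not exist once $d=2$. As $d\to\infty$,
$$\ln d-\ln\ln d-O(1)\ \le\ \alpha_d\ \le\ \ln d+O\big((\ln d)^{2/3}\ln\ln d\big)$$
(Theorem 4). The strategy behind this upper bound comes from a compactness argument. Theorem 5 gives an efficient strategy with factor $O(\log d)$.

### 2.4 Related work

The convex hull was attained in [15] using Blackwell approachability and calibration. Bernstein and Shimkin [7] attained it efficiently by response-based approachability. Algorithm 1 below is theirs, except that the response may depend on the history. Every attainable target lies below $r^*$, so an improvement on $r^c$ must be nonconvex.

Opportunistic approachability [6, 16] gives better guarantees when Nature's play is restricted. Our targets hold for every order of play. Mannor, Perchet and Stoltz [14] improved on a convexified benchmark for a different objective, the distance of a vector payoff from a set.

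Hou [10] and Spinat [19] characterized nonconvex approachable sets geometrically, and As Soulaimani, Quincampoix and Sorin [3] related approachability to differential games. The equivalence of (a) and (b) in Theorem 1 is a discrete counterpart of these results. Condition (c) is a multistage programming dual, in the tradition of Rockafellar and Wets [18]. Rakhlin and Sridharan [17] developed equivalences between martingale inequalities and unconstrained regret bounds.

Work on adversarial bandits with knapsacks competes with the best fixed distribution over a known horizon. Its ratios grow with the horizon [11, 13] or with the inverse budget per round [8]. We compete with everything that an online strategy can guarantee, and our ratios depend only on $d$.

We also use three devices from competitive analysis: geometric prices [4], the reservation of stock for each price level [5, 9], and random nested sets for lower bounds [12].

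### 2.5 Prices and duality

We linearize the constraint through its support function, as do Abernethy, Bartlett and Hazan [1] and Agrawal and Devanur [2]. For a price vector $\lambda\in\mathbb R^d$, put
$$h_S(\lambda)=\sup_{x\in S}\lambda\cdot x,\qquad \sigma(q,\lambda)=\max_{a\in A}\{r(a,q)-\lambda\cdot c(a,q)\}.$$
When $S$ is a polyhedron, linear programming duality gives
$$r^*(q)=\min_\lambda\{\sigma(q,\lambda)+h_S(\lambda)\}.\tag{2}$$
In a knapsack game, $h_S(\lambda)=\sum_j\lambda_j$ for $\lambda\ge0$, and it is infinite otherwise. In such a game $\sigma$ is nonnegative and nonincreasing in $\lambda$.

### 2.6 Notations

We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Inequalities and maxima of vectors are coordinatewise. A pure action is identified with its point mass. The average of $q_1,\dots,q_t$ is $\bar q_t$, and $H_n=\sum_{k\le n}1/k$.

## 3 Applications

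The following settings show how stored slack beats the convex hull. They also supply examples for our lower bounds.

**Admission control.** In a *request game*, each $b\in B$ is a request with a finite menu of (reward, penalty) options. One of them is a default option whose penalty lies in $S$. An action of the learner specifies an option for every request, so in effect the learner sees the request before serving it.

**Lemma 1.** *Consider a multiset containing $m_b$ copies of each request $b$. Suppose that an online procedure, which knows the multiset and may mix options, serves it in every order with reward at least $G$ and with the average penalty of every prefix in $S$. Then the target*
$$f(q)=G\min_{b:\,m_b>0}q(b)/m_b$$
*is attainable.*

Mixed options are evaluated by their expectations. The proof is in Appendix A.

**Selling replenished resources.** Let $N=dn$. For $j\le d$ and $k\le n$, request $(j,k)$ offers to buy $N$ units of resource $j$ at unit price $k$. The default is to decline, and mixing sells any smaller amount. This is a knapsack game in which $r^*$ equals $k$ at request $(j,k)$. At the uniform distribution, therefore, $r^c\le(n+1)/2$.

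Take one copy of each request. When $(j,k)$ arrives and no higher offer for $j$ remains, sell all accrued stock of $j$. The unit of $j$ that accrues in round $t$ then earns the highest offer for $j$ in rounds $t,\dots,N$, or zero if there is none. This is at least the number of such offers. The units accruing in round $t$ thus earn at least $N-t+1$ in total, and we may take $G=N(N+1)/2$. Lemma 1 gives an attainable $f$ such that, at the uniform distribution,
$$f=\frac{dn+1}{2}\ \ge\ \frac{dn+1}{n+1}\,r^c.\tag{3}$$

**Two-sided quotas.** Let $S=[0,1]$. Request $0$ has default $(0,0)$ and second option $(2^n,-1)$. Each request $k\in\{1,\dots,n\}$ has default $(0,1)$ and second option $(2^k,2)$. Here $r^*$ vanishes at every pure request, so $r^c\equiv0$.

Serve the set $\{0,\dots,k\}$ as follows. If request $0$ comes first, use the second option on request $k$ only. Otherwise use it on request $0$ only. After $t$ requests the total penalty is in $[0,t]$, and the final reward is at least $2^k$. So each of the following targets is attainable:
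$$f_k(q)=2^k\min_{0\le b\le k}q(b),\qquad k=1,\dots,n.\tag{4}$$

## 4 Attainable targets

### 4.1 General constraints

A *lookahead rule* receives distributions $q_1,q_2,\dots$ and chooses $p_t$ as a function of $q_1,\dots,q_t$. It may use $q_t$, although the actual learner does not see Nature's move in advance. The next algorithm simulates any such rule. Let $u(p,q)=(r(p,q),c(p,q),q)$.

> **Algorithm 1: Simulation of a lookahead rule**
>
> Set $e_0=0$. For $t=1,2,\dots$:
> 1. Find a saddle point $(p'_t,q_t)$ of $\min_p\max_q\ e_{t-1}\cdot u(p,q)$.
> 2. Give $q_t$ to the rule and receive $p_t$.
> 3. Play $a_t\sim p'_t$ and observe $b_t$.
> 4. Set $e_t=e_{t-1}+u(p'_t,b_t)-u(p_t,q_t)$.

The saddle point property gives
$$e_{t-1}\cdot u(p'_t,b_t)\le e_{t-1}\cdot u(p'_t,q_t)\le e_{t-1}\cdot u(p_t,q_t).$$
Thus $\|e_t\|^2\le\|e_{t-1}\|^2+C^2$, where $C$ is the diameter of the range of $u$. The differences $u(a_t,b_t)-u(p'_t,b_t)$ are bounded martingale increments. This proves the following.

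**Lemma 2** (after [7]). *The distance between $(\hat r_t,\hat c_t,\hat q_t)$ and $\frac1t\sum_{s\le t}u(p_s,q_s)$ tends to zero almost surely, and its expectation is $O(t^{-1/2})$.*

We next describe the obstructions to attainability. A *scenario* is a random nonempty finite sequence $q_1,\dots,q_\tau$ that takes finitely many values. A *price process* assigns to each $t\le\tau$ a vector $\lambda_t\in\mathbb R^d$ determined by $q_1,\dots,q_t$. For $t>\tau$ we set $\lambda_t=0$ and regard $q_t$ as an end marker. Write $\mathbb E_t$ for expectation given $q_1,\dots,q_t$, and put $\nu_t=\lambda_t-\mathbb E_t\lambda_{t+1}$.

Since $\mathbb E_s\sum_{t\ge s}\nu_t=\lambda_s$, any vectors $x_s$ determined by $q_1,\dots,q_s$ satisfy
$$\mathbb E\sum_{t\le\tau}\nu_t\cdot\sum_{s\le t}x_s=\mathbb E\sum_{s\le\tau}\lambda_s\cdot x_s.\tag{5}$$

**Theorem 1.** *For a target $f$, the following are equivalent.*

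*(a) $f$ is attainable.*

*(b) Some lookahead rule satisfies, on every finite sequence $q_1,\dots,q_t$,*
$$\sum_{s\le t}c(p_s,q_s)\in tS,\qquad\sum_{s\le t}r(p_s,q_s)\ge tf(\bar q_t).\tag{6}$$

*(c) Every scenario and price process satisfy*
$$\mathbb E[\tau f(\bar q_\tau)]\le\mathbb E\sum_{t\le\tau}\big(\sigma(q_t,\lambda_t)+t\,h_S(\nu_t)\big).\tag{7}$$

Lemma 2 and the uniform continuity of $f$ show that (b) implies (a). They also show that every attainable Lipschitz target is attainable with expected error $O(t^{-1/2})$. The other implications are proved in Appendix B.

#### 4.1.1 Extension to bandit feedback

Suppose the learner observes only $r(a_t,b_t)$ and $c(a_t,b_t)$. Let $M(q)$ be the matrix with rows $(r(a,q),c(a,q))$. Appendix B shows that the almost sure statement of Lemma 2 still holds, with $M(q)$ in place of the component $q$.

Hence an attainable target that depends on $q$ only through $M(q)$ remains attainable under bandit feedback. The strategies of Theorems 4 and 5 also keep their factors against all such targets.

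### 4.2 When the convex hull is highest

Call $S$ a *half-flat* if $S=s_0+V+\mathbb R_+z$ for a linear subspace $V$ and vectors $s_0,z$. We allow $z=0$, so affine subspaces are included.

**Theorem 2.** *Let $S$ be a nonempty closed convex set.*

*(i) If $S$ is a half-flat, then $r^c$ is the highest attainable target in every game with constraint set $S$.*

*(ii) Otherwise, for every $\alpha\ge1$ there is a game with constraint set $S$ in which $r^c\equiv0$ and no attainable $f$ satisfies $f\ge g/\alpha$ for all attainable $g$.*

*Proof.* (i) The hull is attainable by [15]. The function $h_S$ equals $\lambda\cdot s_0$ on the cone $\{\lambda:\lambda\perp V,\ \lambda\cdot z\le0\}$ and is infinite elsewhere.

Given $q_1,\dots,q_n$, choose minimizers $\lambda_t$ in (2), and reorder so that $\lambda_t\cdot z$ is nondecreasing. With $\lambda_{n+1}=0$, every difference $\lambda_t-\lambda_{t+1}$ lies in the cone. For this deterministic scenario, the right side of (7) is
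$$\sum_t\big(\sigma(q_t,\lambda_t)+\lambda_t\cdot s_0\big)=\sum_t r^*(q_t).$$
So every attainable target satisfies (1).

(ii) We first find a line that meets $S$ in a bounded segment of positive length. Work inside the affine hull of $S$. The boundary $\partial S$ is nonempty, since $S$ is not an affine subspace.

Suppose $\partial S$ were convex. Separating it from the interior gives a nonconstant affine function $\varphi$ with $\varphi\le0$ on $S$ and $\varphi\ge0$ on $\partial S$. The connected set $\{\varphi<0\}$ meets $S$ and misses $\partial S$, so it lies in $S$. Then $S=\{\varphi\le0\}$ is a half-flat, a contradiction.

Hence some segment between two boundary points contains an interior point. The line through this segment meets $S$ nowhere else, since otherwise an endpoint would be interior.

Identify the line with $\mathbb R$ and the segment with $[0,1]$, and use the two-sided quota game of Section 3. Suppose $f$ is attainable and $f\ge f_k/\alpha$ for all the targets in (4). Run a rule from Theorem 1(b) on the requests $0,1,\dots,n$, and let $x_k$ be its weight on the second option of request $k$.

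The constraint on the first prefix forces $x_0=0$. The constraint on the whole sequence then gives $\sum_kx_k\le1$. The reward guarantee gives $\sum_{i=1}^k2^ix_i\ge2^k/\alpha$ for each $k\ge1$. As in one-way trading [9], it follows that
$$\frac n\alpha\le\sum_{k=1}^n2^{-k}\sum_{i=1}^k2^ix_i\le2 .$$
This is impossible when $n>2\alpha$. ∎

### 4.3 Knapsack games

In a knapsack game, the right side of (7) is finite exactly when every $\nu_t\ge0$. This means that $\lambda_t$ is a nonnegative supermartingale in each coordinate. By (5) with $x_s=\mathbf 1$, a target is attainable if and only if, for all such processes,
$$\mathbb E[\tau f(\bar q_\tau)]\le\mathbb E\sum_{t\le\tau}\big(\sigma(q_t,\lambda_t)+|\lambda_t|\big).\tag{8}$$

Any list of prices can be made nonincreasing by ordering it and taking suffix maxima. Define the *cost* of an ordered list $\lambda_1,\dots,\lambda_n\in\mathbb R^d_+$ as
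$$\sum_{t=1}^n\Big|\max_{s\ge t}\lambda_s\Big|=\sum_{j=1}^d\int_0^\infty\max\{t:\lambda_{t,j}>v\}\,dv,\tag{9}$$
where an empty maximum is zero. Let $\Gamma(\lambda_1,\dots,\lambda_n)$ be the least cost over all orderings. Put
$$U(q)=\inf\ \frac1n\Big(\sum_{t=1}^n\sigma(q_t,\lambda_t)+\Gamma(\lambda_1,\dots,\lambda_n)\Big),\tag{10}$$
where the infimum is over all $n$, all sequences with $\bar q_n=q$, and all nonnegative prices.

Apply (8) to a best ordering, with its suffix maxima as prices. Since $\sigma$ is nonincreasing in $\lambda$, this shows that
$$f\le U\quad\text{for every attainable }f.\tag{11}$$

The next lemma is proved in Appendix C.

**Lemma 3.** *(i) $\Gamma(\lambda_1,\dots,\lambda_n)\le d\sum_t|\lambda_t|$. (ii) $\sqrt\Gamma$ is subadditive under concatenation of lists. (iii) $U$ is Lipschitz.*

Choose each $\lambda_t$ in (10) to be optimal in (2). Lemma 3(i) and $\sigma\ge0$ show that $U/d$ satisfies (1). Together with (11) and the example (3), in which $n$ may be arbitrarily large, we obtain the following.

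**Theorem 3.** *In a knapsack game, every attainable target satisfies $f\le U\le d\,r^c$. For each $d$, the factor in $f\le d\,r^c$ cannot be lowered.*

For supermartingales, Lemma 3(i) can be improved exponentially.

**Lemma 4.** *There are numbers $\beta_d\ge1$, with $\beta_d=\ln d+O((\ln d)^{2/3}\ln\ln d)$ as $d\to\infty$, such that every nonnegative supermartingale price process satisfies*
$$\mathbb E\,\Gamma(\lambda_1,\dots,\lambda_\tau)\le\beta_d\,\mathbb E\sum_{t\le\tau}|\lambda_t|.$$

Reordering is essential here, because Doob's maximal inequality fails in $L^1$ even for $d=1$. The proof, in Appendix C, keeps prices of comparable norm in chronological order and puts much larger prices first.

**Theorem 4.** *In every knapsack game, $U/\beta_d$ is attainable, so $\alpha_d\le\beta_d$. Conversely, $\alpha_2\ge7/6$ and $\alpha_d\ge\ln d-\ln\ln d-O(1)$. In particular, $\alpha_d=(1+o(1))\ln d$.*

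*Proof.* For any scenario and nonnegative supermartingale price process, (10) and Lemma 4 give
$$\mathbb E[\tau U(\bar q_\tau)]\le\mathbb E\sum_{t\le\tau}\sigma(q_t,\lambda_t)+\beta_d\,\mathbb E\sum_{t\le\tau}|\lambda_t|.$$
Thus the target $U/\beta_d$ satisfies (8), and (11) yields the upper bound.

For the lower bound, form $J$ disjoint groups of $n$ resources, where $Jn\le d$. A request is a nonempty subset $Z$ of one group. The learner may decline it, or sell $N=J\,n!\,H_n$ units of any one resource in $Z$ at unit price $1/|Z|$.

An *instance* $\omega$ selects in each group a chain $Z_n\supset\dots\supset Z_1\supset Z_0=\emptyset$ with $|Z_k|=k$. It contains $n!/k$ copies of $Z_k$ for each $k\ge1$. It therefore has $N$ requests in all. Let $m_b$ be their multiplicities and $q_\omega$ their empirical distribution.

*Each instance has a high attainable target.* Sell the resource in $Z_k\setminus Z_{k-1}$ only at the last copy of $Z_k$, and sell all its accrued stock then. If the last copy of $b$ has position $t_b$, the reward is $\sum_bm_bt_b/n!$. The position $t_b$ is at least the total multiplicity of $b$ and of the requests that finish earlier. Hence, in every order, the reward is at least $(N^2+\sum_bm_b^2)/(2\,n!)$. Lemma 1 gives an attainable $g_\omega$ with
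$$g_\omega(q_\omega)=\frac{JH_n}2\Big(1+\frac{\sum_bm_b^2}{N^2}\Big).$$

*No attainable target is high at all instances.* Choose the chains independently and uniformly. Present the groups one after another, each in decreasing order of set size. When the current request is $Z$, put price $1/|Z|$ on each resource of $Z$, price $1/n$ on each resource of a later group, and price zero elsewhere.

A resource of $Z_k$ belongs to $Z_{k-1}$ with conditional probability $(k-1)/k$, so these prices form a supermartingale. Also $\sigma(q_t,\lambda_t)=0$, and $|\lambda_t|=J-i+1$ during group $i$. By (8), every attainable $f$ has $\mathbb E f(q_\omega)\le(J+1)/2$. Therefore
$$\alpha_d\ge\frac{JH_n}{J+1}\Big(1+\frac{\sum_bm_b^2}{N^2}\Big).$$
The choice $J=1$, $n=2$ gives $7/6$. The choice $J=\lceil\ln d\rceil$, $n=\lfloor d/J\rfloor$ gives the asymptotic bound. ∎

## 5 A computationally efficient algorithm

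By Lemma 2, it suffices to design an efficient lookahead rule. Our rule sorts rounds into classes according to $r^*(q_t)$. Each class saves the budget that accrues in its own rounds and sells it at geometrically spaced prices.

Assume $d\ge2$ and let $L=\lceil3\log_2d\rceil+2$. Class $k\in\mathbb Z$ has an initially empty account for each resource $j$ and each $i\in\{0,\dots,L-1\}$. The unit prices of these accounts are
$$v_0=0,\qquad v_i=2^{i-1}d^{k-2}\quad(i\ge1).$$
Note that $d^{k+1}\le v_{L-1}<2d^{k+1}$.

> **Algorithm 2: Lookahead rule for knapsack games**
>
> On receiving $q_t$:
> 1. Compute $w_t=r^*(q_t)$. If $w_t=0$, return the null action. Otherwise find the class $k$ with $d^{k-1}<w_t\le d^k$.
> 2. Deposit $1/L$ in every account of class $k$.
> 3. Choose $p_t$ and withdrawals $x_{ji}\ge0$ from these accounts, not exceeding their balances, to maximize $r(p_t,q_t)-\sum_{j,i}v_ix_{ji}$ subject to $c_j(p_t,q_t)\le\sum_ix_{ji}$ for all $j$.
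> 4. Make the withdrawals and return $p_t$.

**Theorem 5.** *Algorithm 1, run with Algorithm 2, attains $U/(11L)$. It therefore attains $g/(11L)$ for every attainable target $g$. Its expected reward shortfall and constraint violation after $t$ rounds are $O(t^{-1/2})$, with constants depending on the game.*

*Proof.* At most one unit of each resource is deposited per round, so every prefix is feasible. By Lemmas 2 and 3(iii), it remains to prove the reward bound in (6).

Fix a sequence of length $T$. Let $P$ be the total payment for withdrawals, $\Pi$ the sum of the optimal values in step 3, and $W=\sum_tw_t$. The rule's total reward is $P+\Pi$. If $w_t=0$, then every action has zero reward against $q_t$, since any action becomes feasible when mixed with enough of the null action. We give such rounds price zero and ignore them.

*Prices.* Let $\lambda_t\ge0$ be optimal multipliers for the resource constraints in step 3. By duality, the optimal value of that step is
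$$\sigma(q_t,\lambda_t)+\sum_{j,i}\text{balance}_{ji}\,(\lambda_{t,j}-v_i)_+,$$
and every account with $v_i<\lambda_{t,j}$ is emptied. Each account with price zero holds at least $1/L$ before the withdrawal. So the value is at least $\sigma(q_t,\lambda_t)+|\lambda_t|/L$, which is at least $w_t/L$ by (2). Hence
$$\sum_t\sigma(q_t,\lambda_t)\le\Pi,\qquad W\le L\Pi.\tag{12}$$

*One class.* Number the rounds of class $k$ by $1,\dots,n$, and let $P_k,W_k$ be their contributions to $P,W$. Let $n_{ji}$ be the last of these rounds with $\lambda_{t,j}>v_i$, or zero if there is none. Account $(j,i)$ has sold at least $n_{ji}/L$ units, so
$$\sum_{j,i}v_in_{ji}\le LP_k.\tag{13}$$

Let $n_0=\max_jn_{j,L-1}$. Define $\lambda'_t=d^k\mathbf 1$ for $t\le n_0$, and $\lambda'_t=\lambda_t$ otherwise. All entries of these vectors are at most $v_{L-1}$. A minimizer in (2) has norm at most $w_t\le d^k$, so $\sigma(q_t,d^k\mathbf 1)\le w_t$.

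We bound the cost (9) of the $\lambda'_t$ in chronological order. The first $n_0$ vectors contribute at most $d^{k+1}n_0$, which is at most $LP_k$ by (13). The others contribute at most
$$dv_1n+\sum_j\sum_{i=1}^{L-2}(v_{i+1}-v_i)\,n_{ji}\le W_k+LP_k,$$
since $dv_1=d^{k-1}<w_t$ and $v_{i+1}-v_i=v_i$. The class therefore costs at most $2LP_k+W_k$.

*All classes.* Concatenate the classes with a given residue modulo $3$ in decreasing order of $k$. The maximum of all modified prices in classes at most $k-3$ has norm at most $2d^{k-1}$. So concatenation adds at most $2w_t$ to the cost of round $t$. Combining the three residues by Lemma 3(ii) and the Cauchy–Schwarz inequality gives
$$\Gamma(\lambda'_1,\dots,\lambda'_T)\le3(2LP+3W).$$
Also $\sum_t\sigma(q_t,\lambda'_t)\le\Pi+W$. By (10) and (12),
$$T\,U(\bar q_T)\le\Pi+10W+6LP\le11L\,(P+\Pi).\qquad∎$$

**Implementability.** Each round solves one matrix game, one linear program for $w_t$, and the linear program in step 3. Each has a number of variables and constraints polynomial in $|A|$, $|B|$ and $d$. Accounts are created when first used. The algorithm needs no horizon and never evaluates $U$.

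## References

1. J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.
2. S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
3. S. As Soulaimani, M. Quincampoix and S. Sorin. Repeated games and qualitative differential games: approachability and comparison of strategies. *SIAM J. Control Optim.*, 2009.
4. B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.
5. M. Ball and M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Oper. Res.*, 2009.
6. A. Bernstein, S. Mannor and N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Math. Oper. Res.*, 2014.
7. A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *JMLR*, 2015.
8. M. Castiglioni, A. Celli and C. Kroer. Online learning with knapsacks: the best of both worlds. *ICML*, 2022.
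9. R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
10. T.-F. Hou. Approachability in a two-person game. *Ann. Math. Statist.*, 1971.
11. N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. *J. ACM*, 2022.
12. R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
13. T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.
14. S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. *COLT*, 2014.
15. S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
16. T. Marinov, M. Mohri, P. Okoroafor, J. Schneider and J. Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.
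17. A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
18. R. T. Rockafellar and R. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Studies*, 1976.
19. X. Spinat. A necessary and sufficient condition for approachability. *Math. Oper. Res.*, 2002.

## Appendix A. Applications

*Proof of Lemma 1.* Assign the first $m_b$ occurrences of request $b$ to one run of the procedure, the next $m_b$ to a second run, and so on. Use the default option when $m_b=0$. Before each round, the learner computes the mixed option that it would use for each possible request, and draws an action with these marginals.

Each run has served a prefix of some ordering of the multiset. By convexity, the sum of the mixed penalties after $t$ rounds lies in $tS$. At least $t\min_{b:\,m_b>0}\hat q_t(b)/m_b-1$ runs are complete. Rewards are nonnegative, so the sum of the mixed rewards is at least $tf(\hat q_t)-G$. The realized sums differ from the mixed sums by martingales with bounded increments, which are almost surely $o(t)$. ∎

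## Appendix B. General constraints

*Proof of Theorem 1.* The lookahead rules form a product of simplices, and each condition (6) is closed. By compactness, (b) holds if (6) can be satisfied on every finite prefix-closed set $\mathcal T$ of nonempty sequences.

**(a) implies (b).** Enlarge $\mathcal T$ so that all its maximal sequences have the same length $\ell$. Let the learner use a strategy attaining $f$, and let Nature play in phases. A phase that begins after $N$ rounds has $\ell$ blocks of $n=(N+1)^2$ rounds. At its start, Nature privately draws a maximal sequence $q_1,\dots,q_\ell$, uniformly and independently of the past. In block $t$ it plays independent samples from $q_t$.

Fix a phase and a sequence $z=(q_1,\dots,q_t)\in\mathcal T$. Condition on the event that the draw begins with $z$. For $s\le t$, let $p_s$ be the expected empirical distribution of the learner's actions in block $s$. The law of play through that block depends only on $q_1,\dots,q_s$. So these vectors define a lookahead rule on $\mathcal T$.

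Given the draw, Nature's current action is independent of the learner's. The expected totals in block $s$ are therefore $n\,r(p_s,q_s)$ and $n\,c(p_s,q_s)$.

Now let the phase index grow, and consider the end of block $t$. By bounded convergence, $\operatorname{dist}(\hat c,S)$ and $(f(\hat q)-\hat r)_+$ tend to zero in expectation. They also do so conditionally, since our event has a fixed positive probability. Moreover $N/n\to0$, and $\hat q\to\bar q_t$ in conditional probability. By Jensen's inequality and the continuity of $f$, the rule satisfies (6) at $z$ up to an error tending to zero. Any limit point of these rules satisfies (6) throughout $\mathcal T$.

**(b) implies (c).** Put $x_t=c(p_t,q_t)$. Then
$$\tau f(\bar q_\tau)\le\sum_{t\le\tau}r(p_t,q_t)\le\sum_{t\le\tau}\big(\sigma(q_t,\lambda_t)+\lambda_t\cdot x_t\big).$$
Take expectations, apply (5), and use $\nu_t\cdot\sum_{s\le t}x_s\le t\,h_S(\nu_t)$.

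**(c) implies (b).** For $z\in\mathcal T$, let $t_z$, $\bar q_z$ and $q_z$ be its length, average and last entry. Let $R_z$ and $C_z$ be the total reward and penalty of a rule along $z$. As the rule varies, the vectors $(R_z,C_z)_{z\in\mathcal T}$ form a polytope.

If (6) cannot be satisfied on $\mathcal T$, this polytope is disjoint from the closed convex set
$$\prod_z\big([t_zf(\bar q_z),\infty)\times t_zS\big).$$
Strict separation gives $\mu_z\ge0$ and $y_z\in\mathbb R^d$ with
$$\max_{\text{rules}}\sum_z(\mu_zR_z-y_z\cdot C_z)<\sum_zt_z\big(\mu_zf(\bar q_z)-h_S(y_z)\big).\tag{14}$$
After a small perturbation and a rescaling, all $\mu_z$ are positive and sum to one.

Let the scenario equal $z$ with probability $\mu_z$. Write $z'\succeq z$ when $z$ is a prefix of $z'$, possibly equal to it, and set
$$\pi_z=\sum_{z'\succeq z}\mu_{z'},\qquad\lambda_z=\frac1{\pi_z}\sum_{z'\succeq z}y_{z'}.$$
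The scenario passes through $z$ with probability $\pi_z$, and $\nu_z=y_z/\pi_z$. The left side of (14) is
$$\sum_z\pi_z\,\sigma(q_z,\lambda_z)=\mathbb E\sum_{t\le\tau}\sigma(q_t,\lambda_t).$$
Its right side is $\mathbb E[\tau f(\bar q_\tau)]-\mathbb E\sum_{t\le\tau}t\,h_S(\nu_t)$. This contradicts (7). ∎

**Bandit feedback.** Run Algorithm 1 with $u(p,q)=(r(p,q),c(p,q),M(q))$. With probability $t^{-1/3}$, play a uniformly random action instead of sampling from $p'_t$. Importance weighting gives an unbiased estimate of $M(b_t)$ with second moment $O(t^{1/3})$. By linearity it gives such an estimate of $u(p'_t,b_t)$, which we use in step 4.

The saddle point inequality now yields, for a constant $C'$,
$$\mathbb E\big[\|e_t\|^2\mid\text{past}\big]\le\|e_{t-1}\|^2+C't^{1/3}.$$
Thus $\|e_t\|^2/t^2+C'\sum_{s>t}s^{-5/3}$ is a nonnegative supermartingale whose expectation tends to zero. So $e_t/t\to0$ almost surely.

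The estimation errors sum to $o(t)$ by the martingale strong law, and there are almost surely $o(t)$ exploration rounds. This proves the claim of Section 4.1.1.

## Appendix C. Knapsack games

*Proof of Lemma 3.* (i) Sort the vectors by decreasing largest entry. The suffix maximum at position $t$ then has norm at most $d\max_j\lambda_{t,j}$.

(ii) Take optimal orderings of two lists, with costs $\Gamma_1$ and $\Gamma_2$, and fix $\theta\in(0,1)$. Give the $i$th vector of the first list the key $i/\theta$, and the $i$th vector of the second the key $i/(1-\theta)$. Merge the lists by increasing key. A vector with key $x$ lands at position at most $\theta x+(1-\theta)x=x$. By the integral in (9), the merged list costs at most $\Gamma_1/\theta+\Gamma_2/(1-\theta)$. The infimum over $\theta$ is $(\sqrt{\Gamma_1}+\sqrt{\Gamma_2})^2$.

(iii) Let $r_{\max}$ and $c_{\max}$ be the largest entries of $r$ and $c$. In (10) we may assume $|\lambda_t|\le r_{\max}$. Indeed, replacing $\lambda_t$ by zero and moving it last lowers the cost by at least $|\lambda_t|$, and raises $\sigma$ by at most $r_{\max}$. For such prices, $\sigma(\cdot,\lambda_t)$ is $r_{\max}(1+c_{\max})$-Lipschitz in $\ell_1$.

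Given $q$ and $q'$, choose a Markov kernel on $B$ that takes $q$ to $q'$ and moves mass $|q-q'|/2$. Applied to a sequence with average $q$, it gives a sequence with average $q'$ and $\frac1n\sum_t|q_t-q'_t|\le|q-q'|$. Keeping the same prices proves the claim. ∎

*Proof of Lemma 4.* For $d=1$, take $\beta_1=1$ by Lemma 3(i). Let $d\ge2$. Put $X_t=|\lambda_t|$ and $W=\mathbb E\sum_tX_t$. Zero vectors can be placed last at no cost, so we discard them. For $\theta>0$ define
$$Y_t(\theta)=\big|\max\{\lambda_s:s\ge t,\ X_s\le\theta\}\big|.$$

*Step 1: the mean of $Y_t$.* Suppose $\theta\ge X_t$ is known at time $t$. By Ville's inequality for nonnegative supermartingales, coordinate $j$ exceeds $v$ at some time $s\ge t$ with conditional probability at most $\min(1,\lambda_{t,j}/v)$. Summing over $j$ and integrating gives
$$\mathbb E_tY_t(\theta)\le\int_0^\theta\min\Big(d,\frac{X_t}v\Big)dv=X_t\Big(1+\ln\frac{d\theta}{X_t}\Big)\le(1+\ln d)\,\theta.\tag{15}$$

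*Step 2: the tail of $Y_t$.* Scan the times $s\ge t$ with $X_s\le\theta$ and cut them into consecutive batches. Close a batch as soon as the norm of its maximum exceeds $2(1+\ln d)\theta$. The maximum of any batch then has norm at most $(3+2\ln d)\theta$.

Each batch begins at a stopping time. By (15) and Markov's inequality, it is closed with conditional probability at most $1/2$. Let
$$D=\lceil\log_2d\rceil\,(3+2\ln d).$$
If $Y_t(\theta)>D\theta$, at least $\lceil\log_2d\rceil$ batches are closed. Hence
$$\mathbb P_t\big(Y_t(\theta)>D\theta\big)\le1/d.\tag{16}$$

*Step 3: three lists.* The *level* of time $t$ is $\lceil\log_DX_t\rceil$. Fix an integer $K\ge2$, and choose a residue modulo $K$ whose levels contribute at most $W/K$ to $W$.

The levels outside this residue form the first family. They split into *bands* of $K-1$ consecutive levels. The levels in the residue form the second family, and each is a band by itself. Any two bands of one family are separated by at least one level.

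Let $\theta_t=D^\ell$, where $\ell$ is the top level of the band containing the level of $t$. Then $\theta_t$ is known at time $t$, and $X_t\le\theta_t\le D^KX_t$. Call $t$ *bad* if $Y_t(\theta_t)>D\theta_t$, and *good* otherwise. Let $\Gamma_1$ and $\Gamma_2$ be the values of $\Gamma$ on the good times of the two families, and $\Gamma_3$ its value on the bad times. Lemma 3(i) and (16) give
$$\mathbb E\Gamma_3\le d\,\mathbb E\sum_tX_t\,\mathbb P_t(t\text{ is bad})\le W.$$

*Step 4: ordering the good times.* Within one family, put higher bands first and order each band chronologically. Consider a band with top value $\theta$. The maximum over its good times has norm at most $D\theta$, by the definition of goodness applied to the first of them.

Now fix a good time $t$. Every lower band of its family has a top value $\theta'$ with $D\theta'<X_t$, because a level lies between the two bands. These top values decrease by a factor of at least two from band to band. So the lower bands together contribute at most $2X_t$ to the norm of the suffix maximum at $t$. The band of $t$ itself contributes at most $Y_t(\theta_t)$. By (15),
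$$\mathbb E_t\big[Y_t(\theta_t)+2X_t\big]\le\kappa X_t,\qquad\kappa=3+\ln d+K\ln D.$$
The family of $t$ is known at time $t$. Summing this bound over all times of each family, good or bad, gives $\mathbb E\Gamma_1\le\kappa W$ and $\mathbb E\Gamma_2\le\kappa W/K$.

*Step 5: merging.* By Lemma 3(ii) and Minkowski's inequality,
$$\sqrt{\mathbb E\Gamma}\le\sum_{i=1}^3\sqrt{\mathbb E\Gamma_i}\le\Big(\sqrt\kappa\,\big(1+K^{-1/2}\big)+1\Big)\sqrt W.$$
Let $\beta_d$ be the square of the factor multiplying $\sqrt W$, with $K=1+\lceil(\ln d)^{2/3}\rceil$. Since $\ln D=O(\ln\ln d)$, we have $\beta_d=\ln d+O((\ln d)^{2/3}\ln\ln d)$. ∎
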